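# BASIC STEPS AND THE STRENGTH OF HULL-RELAXATIONS FOR MACHINE SEQUENCING

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case strength of Balas's hull-relaxations for nonpreemptive sequencing of $n$ operations, with positive durations, prescribed machines and arbitrary acyclic precedence constraints. Convexifying each machine separately from the precedence constraints leaves a worst-case makespan gap of order $\sqrt n$. We show that one more parallel basic step, which puts the precedence constraints inside each machine's convex hull, reduces the gap to $O(\log^4 n/\log\log n)$. This bound holds for every nonnegative combination of completion times and of lead times between precedence-related operations. It is best possible up to a factor $O(\sqrt{\log n})$: we construct instances with makespan gap $\Omega(\log^{7/2}n/\log\log n)$. For unit durations the bounds are $O(\log^3 n)$ and $\Omega(\log^{5/2}n)$. In that case a dilation by $O(\log^3 n)$, in completion time coordinates, carries the whole relaxation into the closed convex hull of the feasible schedules.

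## 1. Introduction

Balas [3] relaxes an intersection of unions of polyhedra by replacing each union with its closed convex hull. A *basic step* merges two of the unions before this is done. Such steps tighten the relaxation and usually enlarge it, so one wants to know which of them are worth taking. His test case was machine sequencing on a disjunctive graph [2]. He merged the disjunctions of each machine and reported improved bounds on three small problems. Later work gives guarantees for the improvement on a given instance [15]. We ask how close a prescribed sequence of steps comes to the convex hull on every disjunctive graph.

There are two natural things to do: merge the disjunctions of a machine, and intersect each disjunction with the precedence constraints. We show that either one alone leaves a polynomial gap, while the two together leave a polylogarithmic one.

| Set convexified in each conjunct | Worst-case makespan gap |
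|---|---|
| One pair of operations, with precedence constraints | $\Theta(n)$ |
| One machine, with time windows (the relaxation of [3]) | $\Theta(\sqrt n)$ |
| One machine, with precedence constraints | $O(\log^4 n/\log\log n)$ and $\Omega(\log^{7/2}n/\log\log n)$ |

The upper bound in the last row is not tied to one objective. For each point of the relaxation we find one point of the convex hull that approximates all its lead times at once. We do not close the factor $\sqrt{\log n}$ between the two bounds.

Earlier guarantees relevant to these relaxations concern restricted precedence constraints. In a job shop, where these form disjoint chains, the optimal makespan is within $O(\log^2 n)$ of the larger of machine load and job length [17]. This was sharpened in [8], and our bound does not improve on that special case. Nearly logarithmic gaps and hardness results are given in [7], [13]. For arbitrary precedence constraints, Davies et al. [4] conjectured polynomial hardness of approximation; see also [10].

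Our upper bound extracts a metric from a point of the relaxation. The inequalities involved resemble those of Queyranne [16] and the spreading constraints of [5]. We round the metric by the moment method that Feige [6] introduced for graph bandwidth (see also [9], [11]), using local random partitions of the kind developed in [1]. Operations of different lengths are run in separate phases, as in [8], [17]. The lower bound combines the rigidity of diamond graphs [14] with large deviations of a branching process, and is amplified by the frequency device of [7].

Section 2 defines the relaxations and proves the first two rows of the table. Section 3 studies the metric, and Section 4 turns it into schedules. Section 5 constructs the hard instances.

## 2. Three Relaxations of the Sequencing Problem

Operations $1,\dots,n$ have durations $d_i>0$ and starting times $t_i$. They are partitioned into sets $K$, one for each machine. The precedence arcs form an acyclic set $Z$. We put $t_0=d_0=0$, include all arcs $(0,j)$ in $Z$, and write $i\prec j$ if there is a directed path from $i$ to $j$. Let

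$$P=\{t\in\mathbb R^n \mid t_j-t_i\ge d_i,\ (i,j)\in Z\},$$

$$D_{ij}=\{t\mid t_j-t_i\ge d_i\ \vee\ t_i-t_j\ge d_j\},\qquad T(K)=\bigcap_{i\ne j\in K}D_{ij}.$$

The feasible set is $F=P\cap\bigcap_K T(K)$.

For $i\prec j$, the *lead time* is

$$\lambda_{ij}(t)=t_j+d_j-t_i .$$

Thus $\lambda_{0j}$ is the completion time of $j$. A *lead time objective* is a nonzero nonnegative combination of lead times. When we speak of the makespan, we assume that operation $n$ follows all others, and mean $\lambda_{0n}$. The *gap* of a relaxation is the minimum over $F$ divided by the minimum over the relaxation.

For the makespan problem, Balas also uses a box $W$ of time windows. Its bounds are the earliest and latest starting times allowed by $P$ and the makespan of some feasible schedule. Consider

$$H_1=P\cap\bigcap_K\bigcap_{i\ne j\in K}\operatorname{cl\,conv}(P\cap D_{ij}),\qquad H_2=P\cap\bigcap_K\operatorname{conv}(W\cap T(K)),$$

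$$H=\bigcap_K\operatorname{cl\,conv}(P\cap T(K)).$$

The set $H_2$ is relaxation (5.10) of [3]. One parallel basic step turns it into $H$, with $P\cap W$ in place of $P$. We omit $W$ from $H$, since none of our makespan bounds is affected by it: including $W$ only tightens the relaxation, and all points used in the lower bounds lie in $W$.

**Theorem 2.1.** The worst-case makespan gap is $\Theta(n)$ for $H_1$ and $\Theta(\sqrt n)$ for $H_2$. Both lower bounds hold with unit durations.

*Proof.* The gap of $P$ is at most $n$, since the operations can be run one at a time. Now take $n-1$ unrelated unit operations on one machine, followed by a last unit operation. The optimum is $n$. The point with $t_i=1/2$ for $i<n$ and $t_n=2$ lies in $H_1$: for each pair, average the starting times $(0,1)$ and $(1,0)$.

For $H_2$, let $C$ be the largest machine load, $D$ the length of a longest path, and $L=\max(C,D)$. On a machine of load $C$ the inequality $\sum_{j\in K}d_j(t_j+d_j/2)\ge C^2/2$ is valid. Hence the value of $H_2$ is at least $L/2$.

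Call an operation long if $d_j>L/\sqrt n$. Let the depth of $j$ be the largest number of long operations on a path ending with $j$; it is at most $\sqrt n$. For each depth in turn, run its long operations, which are unrelated and need time at most $C$. Then run its other operations one at a time. The total time is at most $2L\sqrt n$.

Conversely, take machines $a=0,\dots,k-1$ with $k$ unit operations each. Let all operations of machine $a$ precede those of machine $a+1$, and add a last unit operation. The optimum is $n=k^2+1$. Starting the operations of machine $a$ at times $a,\dots,a+k-1$ in random order respects $W$, and gives each the mean starting time $a+(k-1)/2$. These means extend to a point of $H_2$ with makespan $O(k)$. ∎

## 3. The Metric of a Relaxed Schedule

Assume $n\ge4$, adding operations on machines of their own if necessary. Let $Q$ be the least power of two with $Q\ge(\log_2n)^3$. Let $w_i$ be the largest integer power of $Q$ not exceeding $d_i$. Divide operation $i$ into $\lfloor d_i/w_i\rfloor<Q$ equal *pieces*, each of length in $[w_i,2w_i)$.

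Represent operation $i$ by a directed path from a node $i^-$ to a node $i^+$, with one edge for each piece. Add a node $0=0^-=0^+$, and an edge $(i^+,j^-)$ for each $(i,j)\in Z$. The node set $X$ has size $N\le nQ+1$, so $\log N=O(\log n)$.

A point $t\in P$ gives every node a time $\tau(x)$, with $\tau(i^-)=t_i$ and $\tau(i^+)=t_i+d_i$. Give edge $(x,y)$ the length $\tau(y)-\tau(x)\ge0$. Let $\rho$ be the shortest path distance *with directions ignored*, and let $B(x,r)$ denote a closed ball. Distinct nodes may be at distance zero.

**Lemma 3.1.** Let $t\in H$ and $x\in X$. Let $S$ be a set of pieces belonging to one machine, where piece $p$ has length $e_p$ and first node $x_p$. Then

$$\frac14\Big(\sum_{p\in S}e_p\Big)^2\le\sum_{p\in S}e_p\Big(\rho(x,x_p)+\frac{e_p}2\Big).\tag{3.1}$$

*Proof.* Since $\rho$ is continuous in $t$, we may assume $t=\mathbb E\,t'$ for a random point $t'\in P\cap T(K)$. Let $\tau'$ be its node times. Along every edge the increment of $\tau'$ is nonnegative, so its expected absolute value equals the length of the edge. Hence $\mathbb E|\tau'(x)-\tau'(y)|\le\rho(x,y)$ for all $x,y$.

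Under $t'$ the pieces occupy nonoverlapping intervals. The integral of $|u-\tau'(x)|$ over their union is at least $\frac14(\sum e_p)^2$. It is at most $\sum e_p(|\tau'(x_p)-\tau'(x)|+e_p/2)$. Take expectations. ∎

This is the only place where the parallel basic step is used. It makes the increments of $\tau'$ nonnegative in every outcome, whereas in $H_2$ only their means are constrained.

Let $Y_{K,w}$ be the set of first nodes of the pieces of operations $i\in K$ with $w_i=w$. By (3.1),

$$|Y_{K,w}\cap B(x,r)|\le 8r/w\qquad(x\in X,\ r\ge w).\tag{3.2}$$

We will perturb $\tau$ so that each of these sets is spread out in time. The next lemma supplies the perturbation at one scale.

**Lemma 3.2.** For every finite pseudometric space $(X,\rho)$ and $r>0$, there is a random 2-Lipschitz function $\psi:X\to[0,2r]$ such that, for every $x$:

(i) $\psi(x)$ is independent of the restriction of $\psi$ to $X\setminus B(x,10r)$;

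(ii) $\psi(x)$ has density at most $8g(x)/r$, where $g(x)=\ln\big(2|B(x,16r)|/|B(x,r)|\big)$.

*Proof.* Choose centers $v_1,v_2,\dots$ for as long as possible, where $v_k$ maximizes $|B(\cdot,r)|$ among the points farther than $2r$ from all earlier centers. Put $\chi_k=1+|B(v_k,11r)|/|B(v_k,r)|$. Choose independent radii $R_k\in[3r,4r]$ with

$$\Pr(R_k>3r+ur)=\frac{\chi_k^{1-u}-1}{\chi_k-1},\qquad 0\le u\le1.$$

The density of $R_k$ at $a\in[3r,4r]$ is

$$\frac{\ln\chi_k}{r}\Big(\Pr(R_k>a)+\frac1{\chi_k-1}\Big).\tag{3.3}$$

Define

$$b_k(x)=\max\Big\{0,\ \min\big\{r,\ R_k-\rho(v_k,x),\ \min_{l<k}(\rho(v_l,x)-R_l)\big\}\Big\}.$$

These functions are 1-Lipschitz and have disjoint supports. Let the $\xi_k$ be independent and uniform on $[0,1]$. Take $\psi$ to be the sum of two independent copies of $\max_k\xi_kb_k$. Its value at $x$ involves only the variables of centers within $5r$ of $x$, which proves (i).

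Fix $x$, and write $g=g(x)$ and $b=\max_kb_k(x)$. Let $k^*$ be the first index with $\rho(v_{k^*},x)\le2r$, and let $I=\{k\le k^*\mid\rho(v_k,x)\le5r\}$. For $k\in I$ the point $x$ was eligible when $v_k$ was chosen, so $\ln\chi_k\le g$. The balls $B(v_k,r)$, $k\in I$, are disjoint and lie in $B(x,6r)$, which lies in each $B(v_k,11r)$. Hence $\sum_{k\in I}1/(\chi_k-1)\le1$.

Let $0<\varepsilon\le r$. The first $k$ with $R_k>\rho(v_k,x)-\varepsilon$ belongs to $I$. If $b<\varepsilon$, this $k$ also satisfies $R_k<\rho(v_k,x)+\varepsilon$. By (3.3),

$$\Pr(b<\varepsilon)\le\frac{2\varepsilon g}{r}\sum_{k\in I}\Big(\Pr(k\text{ is first})+\frac1{\chi_k-1}\Big)\le\frac{4\varepsilon g}{r}.$$

Given the radii of both copies, $\psi(x)$ has density at most $1/\max(b,b')$, where $b'$ is an independent copy of $b$. The mean of this bound is at most $\int_0^\infty\min\{1,(4g/(ru))^2\}\,du=8g/r$. ∎

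**Theorem 3.3.** Suppose $t\in P$ satisfies (3.2). There are a function $f:X\to\mathbb R$ and a number $M=O(\log^3 n)$ such that:

(i) along every edge of length $\ell$, the increment of $f$ lies in $[\ell/2,\,3\ell/2]$;

(ii) for all $K$ and $w$, each interval of length $w$ contains $f(y)$ for at most $M$ nodes $y\in Y_{K,w}$.

*Proof.* We may assume that $N$ is large. Put $m=\lceil5\log_2N\rceil$. Use the scales $r=2^{s-4}w_i$, for $0\le s\le m$ and all $i$; these are powers of two. Obtain $\rho_r$ by giving length zero to all edges shorter than $r/N^2$, so that $\rho-r/N\le\rho_r\le\rho$. Apply Lemma 3.2 to $(X,\rho_r)$, independently for each distinct $r$, and set

$$f=\tau+\Lambda^{-1}\sum_r\psi_r,\qquad\Lambda=8\log_2N+12.$$

Consider an edge of length $\ell$. Scales $r>N^2\ell$ contribute nothing to the increment of $\sum\psi_r$. Each of the at most $2\log_2N+1$ scales in $[\ell,N^2\ell]$ contributes at most $2\ell$ in absolute value. The smaller scales contribute at most $4\ell$ together. This proves (i).

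For (ii), fix $Y=Y_{K,w}$ and rescale so that $w=1$. Put

$$g_s(x)=\ln\frac{2|B(x,2^{s+1})|}{|B(x,2^{s-4})|},\qquad G=m\ln2+5\ln N.$$

By telescoping, $\sum_{s<m}g_s(x)\le G$.

Suppose $x$ is at distance at least $2^s$ from each of $x_1,\dots,x_j$, where $0\le s\le m$. Lemma 3.2 at scale $2^{s-4}$, with the other scales held fixed, gives

$$\Pr\big(|f(x)-f(x_1)|\le1\ \big|\ f(x_1),\dots,f(x_j)\big)\le256\Lambda\,2^{-s}g_s(x).\tag{3.4}$$

Take $s=m$ and sum over pairs. With probability $1-o(1)$, in none of the sets $Y$ do two nodes at distance at least $2^m$ have values within 1.

Call a $k$-subset of $Y$ *admissible* if all its distances lie strictly between 1 and $2^m$. Order it as $x_1,\dots,x_k$, always taking next a node farthest from those already taken. Give $x_1$ level $m$, and give $x_j$ the level

$$s_j=\lfloor\log_2\rho(x_j,\{x_1,\dots,x_{j-1}\})\rfloor .$$

The levels are nonincreasing. A node of level $s<m$ lies within $2^{s+1}$ of a node of higher level; choose one as its parent. By (3.4), the probability that all $k$ values lie in a unit interval is at most $\prod_{j\ge2}256\Lambda\,2^{-s_j}g_{s_j}(x_j)$.

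To sum these products, put $\theta=1/(256G)$ and define on $Y$

$$Z_0=1,\qquad Z_{s+1}(x)=Z_s(x)\exp\Big(\theta2^{-s}\sum_{y\in Y\cap B(x,2^{s+1})}g_s(y)Z_s(y)\Big).$$

Give a tree the weight $\prod_{j\ge2}\theta2^{-s_j}g_{s_j}(x_j)$. By induction, $Z_s(x)$ bounds the total weight of the trees rooted at $x$ whose other nodes have levels below $s$.

Let $\omega_s(x)=1+G^{-1}\sum_{s\le u<m}g_u(x)$, which lies in $[1,2]$. We claim that for all $x\in X$ and $a\ge0$,

$$\sum_{y\in Y\cap B(x,a)}\omega_s(y)Z_s(y)\le16(a+2^{s+1}).\tag{3.5}$$

For $s=0$ this follows from (3.2). Suppose it holds for $s$. Then a ball of radius $2^{s+1}$ has $Z_s$-mass at most $64\cdot2^s$, so the exponent in the recursion is at most $1/4$. Use $e^z\le1+2z$ and exchange the order of summation. With all sums restricted to $Y$, this gives

$$\sum_{B(x,a)}\omega_{s+1}Z_{s+1}\le\sum_{B(x,a)}\omega_{s+1}Z_s+256\theta\sum_{B(x,a+2^{s+1})}g_sZ_s\le\sum_{B(x,a+2^{s+1})}\omega_sZ_s .$$

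The last sum is at most $16(a+2^{s+2})$, which proves (3.5). In particular, $Z_m(x)\le64N^5$.

The expected number of admissible $k$-sets with values in a unit interval is therefore at most $64N^6(256\Lambda/\theta)^k$. Take $k=\lceil\log_2N\rceil$. With probability $1-o(1)$, the actual number is at most $N^9(256\Lambda/\theta)^k$ for every $Y$.

Now suppose a unit interval receives $M'\ge8k$ nodes of $Y$. By (3.2), at least $M'/8$ of them are pairwise farther apart than 1. All their $k$-subsets are admissible, so

$$(M'/8k)^k\le N^9(256\Lambda/\theta)^k.$$

Thus $M'=O(k\Lambda G)=O(\log^3n)$. ∎

## 4. From the Hull-Relaxation to the Convex Hull

We use the rounding theorem of Lenstra, Shmoys and Tardos [12] in the following form. Suppose items of size at most $p$ are assigned fractionally to bins, with load at most $L$ in each bin. Then each item can be assigned wholly to a bin that held part of it, with all loads at most $L+p$. Such an assignment can be found in polynomial time.

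**Theorem 4.1.** For every $t\in H$ there is $t'\in\operatorname{conv}F$ with

$$\lambda_{ij}(t')\le\alpha\,\lambda_{ij}(t)\qquad\text{for all }i\prec j,$$

where $\alpha=O(\log^4n/\log\log n)$. If all durations are equal, then $\alpha=O(\log^3n)$. In particular, the gap of $H$ is at most $\alpha$ for every lead time objective.

*Proof.* Take $f$ from Theorem 3.3. For $i\prec j$, the interval $J_{ij}=[f(i^-),f(j^+)]$ has length at most $\frac32\lambda_{ij}(t)$.

For each value $w$ among the $w_i$, choose a grid of spacing $w/2$ with a uniformly random offset. Condition on its missing every $J_{ij}$ of length at most $w/(4n^2)$. There are at most $n^2$ such intervals, so this event has probability at least $1/2$.

Assign each piece $p$ of an operation $i$ with $w_i=w$ to the point of this grid in $(f(x_p),f(x_p)+w/2]$. A grid point receives at most $M$ pieces from any one machine, of total length at most $2Mw$. Round this assignment separately for each machine and each $w$. Every operation $i$ then has one grid point

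$$\gamma_i\in(f(i^-),f(i^+)],$$

and each machine has load at most $\mu w$ at each point of the grid for $w$, where $\mu=2M+Q=O(\log^3n)$.

Create a block of time of length $\mu w$ for each pair $(w,\gamma)$ that is used. Run the blocks one after another in order of $\gamma$. Within a block, each machine processes its assigned operations consecutively. If operation $i$ precedes operation $j$, then $\gamma_i\le f(i^+)\le f(j^-)<\gamma_j$. Hence the schedule is feasible.

Its lead time from $i$ to $j$ is at most the total length of the blocks with $\gamma\in J_{ij}$. Write $\ell=|J_{ij}|$.

- Values $w\ge4n^2\ell$ contribute nothing.
- Values $w<\ell/n$ contribute at most $\mu\ell$ together, since there are at most $n$ blocks.
- For any other $w$, the expected number of grid points in $J_{ij}$ is at most $4\ell/w$. Its expected contribution is at most $4\mu\ell$.

There are $O(1+\log n/\log Q)$ values of the last kind, and at most one if the durations are equal. Let $t'$ be the mean of the random schedule. ∎

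**Corollary 4.2.** If all durations equal 1, and $\mathbf 1$ is the vector of ones, then with $\alpha=O(\log^3n)$,

$$2\alpha\,(H+\mathbf 1)\ \subseteq\ \operatorname{cl\,conv}F+\mathbf 1\ \subseteq\ H+\mathbf 1 .$$

*Proof.* The second inclusion is immediate. For the first, let $U$ be a set of operations closed under taking successors. Delaying $U$ by any sufficiently large amount keeps a schedule feasible, so its indicator vector is a recession direction of $\operatorname{cl\,conv}F$. These vectors generate the cone of all $u$ with $u_j\ge u_i$ for $(i,j)\in Z$, where $u_0=0$.

Given $t\in H$, take $t'$ from Theorem 4.1. Then $t'_j+1\le\alpha(t_j+1)$. For an arc between two operations,

$$t'_j-t'_i\le\alpha(t_j-t_i+1)\le2\alpha(t_j-t_i).$$

So $2\alpha(t+\mathbf1)-(t'+\mathbf1)$ lies in the cone. ∎

**Remark.** The disjunctive description of $H$ has up to $|K|!$ terms for machine $K$, but our proof uses only (3.1). One may instead treat $\rho$ as a variable pseudometric, bounded on each edge by the edge's length, and impose (3.1) and $t\in P$. The shortest path distance dominates this $\rho$, so it also satisfies (3.1).

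To separate (3.1) for given $x$ and $K$, sort the pieces by $\rho(x,x_p)+e_p/2$ and test the initial segments. This suffices because a fractional initial segment minimizes the right side for a given total length, and the violation is convex between consecutive segments. The bound of Theorem 4.1 therefore also holds for a linear program solvable in polynomial time.

## 5. A Family of Hard Disjunctive Graphs

In the instances below, each machine alone is easy to schedule. However, the precedence constraints force the parallel branches of any schedule to stay close together at most scales, and some machine then receives many operations at nearly the same time. Throughout, $h$ is a sufficiently large integer, and

$$q=\lfloor2^{-29}h^{5/2}\rfloor .$$

Let $\mathcal L=\{1,2,3,4\}^{6h}$. We regard it as the set of leaves of a 4-ary tree, in which a node of *level* $u$ fixes the coordinates $x_{u+1},\dots,x_{6h}$. Levels $6s-5,\dots,6s$ make up *scale* $s$.

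A *site* is a pair $(x,j)$ with $x\in\mathcal L$ and $0\le j<4^h$. Each site holds a set of unit operations, one of which has a machine of its own. If $4^s$ is the largest power of 4 dividing $j\ge1$, then all operations at $(x,j-1)$ precede all those at $(x',j)$ whenever $x$ and $x'$ lie under the same node of level $6s$.

To define the other machines, fix $j$. Call scale $s$ *open* if the coefficient of $4^{s-1}$ in the base 4 expansion of $j$ is 1 or 2. Proceeding upward, declare a level of scale $s$ *active* if $s$ is open and fewer than $2s$ lower levels are active. Call $s$ *full* if exactly $2s$ of the levels $1,\dots,6s$ are active. A full scale contains an active level.

A *random $j$-set* is obtained by descending from the root. At each node reached, independently choose two distinct children uniformly at random if its level is active, and one child otherwise. The set consists of the leaves reached. Every further machine will have one operation at each site $(x,j)$, with $x$ ranging over one $j$-set.

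Call $j$ *regular* if every run of $\ell\ge\sqrt h$ consecutive scales contains at least $0.45\ell$ open ones. By Hoeffding's inequality, a fraction $1-o(1)$ of all $j$ are regular. For regular $j$,

$$\text{every run of }\ell\ge10\sqrt h\text{ scales contains at least }\ell/8\text{ full scales.}\tag{5.1}$$

To see this, consider the deficit: $2s$ minus the number of active levels up to $6s$. It rises by 2 at a scale that is not open. At an open scale it falls by 4 or becomes zero. Over a run of $\ell\ge\sqrt h$ scales containing $z$ full ones, it therefore changes by at most $4z-0.7\ell$. Applying this from the most recent zero shows that the deficit never exceeds $2\sqrt h$. Applying it again gives $4z\ge0.7\ell-2\sqrt h$, and (5.1) follows.

**Lemma 5.1.** Let $j$ be regular, and let $\mathcal G$ contain at least half of $\mathcal L$. Let $b,c_1,\dots,c_h$ be real functions on $\mathcal G$, where $c_s$ is constant under each node of level $6s$. Suppose that

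$$\sum_{s=1}^h16^{-s}\big(b(x)-c_s(x)\big)^2\le512\qquad(x\in\mathcal G).\tag{5.2}$$

Then with probability at least $e^{-40h}$, a random $j$-set contains $q$ leaves of $\mathcal G$ with the same value of $\lfloor b\rfloor$.

*Proof.* Suppose not. Call $\lfloor b(x)\rfloor$ the *slot* of $x$. Let $N_v(a)$ be the number of leaves of $\mathcal G$ in slot $a$ that are reached by a descent started at node $v$. A descent from the root reaches $v$ with probability at least $4^{-6h}$, and $N_v(a)\le4^h$. Hence

$$\Pr(N_v(a)\ge q)\le e^{-31h},\qquad\mathbb E N_v(a)\le2q.\tag{5.3}$$

We attach weights to the leaves, bound them using (5.3), and then show that they exceed the bound.

(i) Put $\theta=2^{29}h^{-3/2}$, so that $\theta q\le h$, and let

$$E_v(a)=\mathbb E\,e^{\theta\min(N_v(a),q)}-1.$$

At an inactive level, $E_v$ is the average of the values at the four children. At an active level, with $y,y'$ ranging over the children and pairs ordered,

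$$E_v\ge\frac12\sum_yE_y+\frac1{24}\sum_{y\ne y'}E_yE_{y'}.\tag{5.4}$$

Indeed, independence would give equality with $1/12$ in place of $1/24$, were it not for the truncation at $q$. The truncation costs nothing if the second sum vanishes. Otherwise it costs at most $e^{2h}e^{-31h}$, while that sum is at least $\theta^24^{-12h}$. This proves (5.4).

Let $p_u$ be the probability that a descent from a node of level $u$ reaches a given leaf below it. Thus $p_u=p_{u-1}/2$ at active levels and $p_u=p_{u-1}/4$ at the others. For $x\in\mathcal G$ put $w_0(x)=\theta$. At inactive levels put $w_u=w_{u-1}$, and at active levels put

$$w_u(x)=w_{u-1}(x)\Big(1+\frac{p_{u-1}}{12}\sum_{x'}w_{u-1}(x')\Big).$$

Here $x'$ ranges over the leaves of $\mathcal G$ in the slot of $x$ whose lowest common ancestor with $x$ has level $u$.

By (5.4) and induction, a node $v$ of level $u$ satisfies $E_v(a)\ge p_u\sum w_u(x)$, summed over the leaves of $\mathcal G$ below $v$ in slot $a$. Since $E_v\le e^h$, we get

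$$w_u(x)\le4^{6h}e^h\le e^{10h}.\tag{5.5}$$

(ii) Let $J$ be a run of $\ell\ge h^{2/3}$ scales. Let $A\subseteq\mathcal G$ have size $\varepsilon|\mathcal L|$, with $\varepsilon\ge h^{-1/2}$, and suppose all its weights are at least $\eta$ just before $J$. We claim that at the end of $J$ some leaf of $A$ has weight at least

$$2^{-19}\varepsilon\ell^{3/2}\eta^2.\tag{5.6}$$

Consider ordered pairs of leaves of $A$ in the same slot, allowing equal leaves. Let $\Gamma_u$ be $p_u/|A|$ times the number of such pairs under a common node of level $u$. Let $\Phi_u$ be $p_{u-1}/|A|$ times the number whose lowest common ancestor has level $u$.

By (5.3), $\Gamma_u\le2q$. At active levels $\Gamma_u=(\Gamma_{u-1}+\Phi_u)/2$. At inactive levels $\Gamma_u\le\Gamma_{u-1}$, by the Cauchy–Schwarz inequality.

By (5.1), each half of $J$ contains at least $\ell/20$ full scales. Let $S$ be the set of those in the upper half. Unroll the recurrence from the start of $J$, and sum over the last active level of each $s\in S$. The initial value contributes at most $4q2^{-\ell/20}\le1$, and each $\Phi_u$ has total coefficient at most 1. Therefore

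$$\sum_{s\in S}\Gamma_{6s}\le1+\sum_{u\text{ active in }J}\Phi_u.\tag{5.7}$$

Put $\delta=144/\sqrt\ell$ and $A_s=\{x\in A\mid|b(x)-c_s(x)|\le\delta4^s\}$. By (5.2), each $x\in A$ lies outside at most $\ell/40$ of these sets. So the average of $|A_s|$ over $S$ is at least $|A|/2$.

For $s\in S$ we have $p_{6s}=4^{-5s}$. Under each of the $4^{-6s}|\mathcal L|$ nodes of level $6s$, the set $A_s$ meets at most $2\delta4^s+2\le3\delta4^s$ slots. Two applications of Cauchy–Schwarz give

$$\Gamma_{6s}\ge\frac{|A_s|^2}{3\delta|\mathcal L||A|},\qquad\sum_{s\in S}\Gamma_{6s}\ge\frac{\varepsilon\ell}{240\,\delta}.$$

By (5.7), $\sum\Phi_u\ge\varepsilon\ell^{3/2}/40000$. Weights never decrease, so the factor by which they grow during $J$ has average at least $(\eta/12)\sum\Phi_u$ over $A$. This proves (5.6).

(iii) For $k=1,\dots,\lceil2\log_2h\rceil$, take consecutive runs $J_k$ of $\lfloor h/(2k^2)\rfloor$ scales. Define

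$$\eta_0=\theta,\qquad\eta_k=2^{-24}k^{-5}h^{3/2}\eta_{k-1}^2.$$

By (ii), fewer than $|\mathcal L|/(4k^2)$ leaves have weight at least $\eta_{k-1}$ before $J_k$ and less than $\eta_k$ after it. Since $\sum1/(4k^2)<1/2$, some leaf attains every $\eta_k$.

But $h^{3/2}\eta_0=2^{29}$ and $\sum_k2^{-k}(24+5\log_2k)<28$. Hence $h^{3/2}\eta_k\ge2^{2^k}$. For the last $k$ this is at least $2^{h^2}$, contrary to (5.5). ∎

The event in Lemma 5.1 depends only on $\mathcal G$ and its partition into slots. There are at most $(|\mathcal L|+1)^{|\mathcal L|}$ such partitioned sets. Sample $\lceil2e^{40h}|\mathcal L|\ln(|\mathcal L|+1)\rceil$ independent $j$-sets. By the union bound, with positive probability the sample contains a successful set for all data satisfying the hypotheses.

Fix such a sample for each regular $j$, and create one machine for each of its members. This defines an instance $I_h$ with $2^{O(h)}$ unit operations.

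Any feasible schedule of $I_h$ determines *boundary times* $\beta(x,j)$. For $0<j<4^h$, let $\beta(x,j)$ be the earliest starting time at the sites $(x',j)$ that follow $(x,j-1)$. Let $\beta(x,0)$ and $\beta(x,4^h)$ be the beginning and end of the schedule. The operations at $(x,j)$ then run within the *window* $[\beta(x,j),\beta(x,j+1)]$. Moreover,

$$\beta(x,j)\text{ is nondecreasing in }j,\text{ and does not depend on }x_1,\dots,x_{6s}\text{ when }4^s\mid j.\tag{5.8}$$

**Lemma 5.2.** Let $\beta$ satisfy (5.8). Suppose that, for at least $15/16$ of the sites, the operations can be placed within their windows with no overlap on any machine. Then

$$\beta(x,4^h)-\beta(x,0)\ge4^hq/9.$$

*Proof.* Write the left side as $4^h\nu$; it is positive and independent of $x$. Fix $x$. Let $\beta_s$ interpolate $\beta(x,\cdot)$ linearly between multiples of $4^s$, and let $m_s(j)$ be its slope on $[j,j+1]$.

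For uniformly random $j$, the sequence $m_h,\dots,m_0$ is a nonnegative martingale, with $m_h=\nu$ and $m_{s-1}\le4m_s$. Stop it when it first exceeds $8\nu$. This happens with probability at most $1/8$. The stopped martingale is bounded by $32\nu$, so its second moment is at most $32\nu^2$.

Let $\Delta_s^2$ be the mean of $(m_{s-1}-m_s)^2$ over the interpolation interval of length $4^s$ containing $[j,j+1]$. Orthogonality of martingale increments gives

$$\mathbb E\Big[\mathbf 1_{\text{never stopped}}\sum_s\Delta_s^2\Big]\le32\nu^2.$$

Also $|\beta_{s-1}(j)-\beta_s(j)|\le4^s\Delta_s$. Summing these differences and applying Young's convolution inequality, we obtain

$$\sum_s16^{-s}\big(\beta_0(j)-\beta_s(j)\big)^2\le\frac{16}9\sum_s\Delta_s^2.$$

Call a site good if its operations are placed, its martingale is never stopped, and the left side above is at most $512\nu^2$. The fraction of good sites is at least $1-\frac1{16}-\frac18-\frac19>\frac23$. Hence for some regular $j$, at least half of the sites $(x,j)$ are good.

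Apply Lemma 5.1 to these leaves, with $b=\beta_0(j)/\nu$ and $c_s=\beta_s(j)/\nu$. By (5.8), $c_s$ is constant under each node of level $6s$. By the choice of machines, some machine has $q$ operations at good sites in a common slot. Their windows begin within an interval of length $\nu$, and each has length $m_0\le8\nu$. Thus $q\le9\nu$. ∎

**Theorem 5.3.** For arbitrarily large $n$ there are instances with unit durations on which $H$ has makespan gap $\Omega(\log^{5/2}n)$.

*Proof.* Add a last unit operation to $I_h$, on a machine of its own. By Lemma 5.2, the optimum is at least $4^hq/9$. Let $\bar t$ start all operations at $(x,j)$ at time $4^h+3j$, and the last operation at time $5\cdot4^h$. Since $\log n=O(h)$, it suffices to show that $\bar t\in H$.

Consider the machine of a $j$-set $S$. Number the leaves of $S$ by $0,1,2,\dots$ from left to right in the tree. If two of them have their lowest common ancestor in scale $s$, their numbers differ by less than $4^s$, and $s$ is open.

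In the undirected graph formed by the precedence arcs between sites, a coordinate of scale $s$ can change only on an arc entering a multiple of $4^s$. Since $s$ is open, the two sites are at least $2\cdot4^{s-1}$ edges apart. The numbering is therefore 2-Lipschitz. Extend it to all sites $z$ by

$$\varphi(z)=\min\Big\{4^h,\ \min_{x\in S}\big(\operatorname{number}(x)+2\operatorname{dist}(z,(x,j))\big)\Big\}.$$

Shift the operations at each site $z$ by $+\varphi(z)$, or shift them all by $-\varphi(z)$, leaving the last operation fixed. Both resulting points lie in $P$. In both, the operations of this machine start at distinct integers. Their average is $\bar t$. ∎

**Theorem 5.4.** For arbitrarily large $n$ there are instances on which $H$ has makespan gap $\Omega(\log^{7/2}n/\log\log n)$.

*Proof.* Put $k=\lfloor h/\log_2h\rfloor$, $R=h^4$ and $T=4^hR^k$. For $c=1,\dots,k$, let *class* $c$ consist of $R^{k-c}$ copies of $I_h$ in series. Each copy has its own machines, and its durations are multiplied by $R^c$. Call these the *main* operations.

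To every site of class $c$, add one *probe* operation on each machine of each higher class. All probes have the same duration, and these durations sum to 1. There are no precedence arcs between classes. Finally, add a last unit operation on its own machine. Then $n=2^{O(h)}$.

We first bound the value of $H$. Give each copy of class $c$ an interval of length $5\cdot4^hR^c$, and use the scaled point $\bar t$ inside it. Place every class in $[5T,10T]$, and start the last operation at $15T$. All sites start at integers. Offset the probes from the starts of their sites so that they occupy disjoint parts of a unit interval; then no two probes overlap.

For a machine in class $c$, shift the whole class by $\pm5T$, and shift the copy containing the machine by a further $\pm R^c\varphi$. (Take $\varphi=0$ if the machine has one main operation.) Its main operations now avoid each other. They also avoid its probes, which belong to lower classes and have not moved. Averaging the two signs shows that our point lies in $H$. So the value of $H$ is at most $15T+1$.

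Now take a feasible schedule with makespan $C$. We show that $C\ge kqT/18$, and may assume $C\le kqT$. Fix a class $c$. Cover the times at which main operations of higher classes run by a minimal family of their intervals. Almost every time is covered at most twice, so the family has at most $2C/R^{c+1}$ members.

No member contains the whole window of a site of class $c$, since that site has a probe on the same machine. For a fixed leaf $x$, each member therefore meets the interiors of at most two of the $4^hR^{k-c}$ successive windows belonging to $x$. Call a site *disturbed* if the interior of its window is met. The fraction of disturbed sites is at most

$$\frac{4C}{RT}\le\frac{4kq}{R}\le\frac1{32}.$$

Hence in at least half of the copies of class $c$, at most $1/16$ of the sites are disturbed.

Let $U_c$ be the set of times at which a main operation of class $c$ runs and no main operation of a higher class does. Change the clock by the nondecreasing map $u\mapsto|U_c\cap[0,u]|/R^c$. This preserves (5.8). It maps the main operations at undisturbed sites to unit intervals within their windows, with no overlap on any machine. Applying Lemma 5.2 to each of these copies gives

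$$|U_c|\ge\tfrac12R^{k-c}\cdot R^c\cdot4^hq/9=qT/18.$$

The sets $U_c$ are disjoint, so $C\ge kqT/18$. The gap is therefore $\Omega(kq)=\Omega(h^{7/2}/\log h)$. ∎

The remaining factor $\sqrt{\log n}$ can be traced to one step. Theorem 3.3 divides the perturbation at each scale by a number of order $\log n$, whereas the martingale argument of Lemma 5.2 forces only a divisor of order $\sqrt{\log n}$. We do not know the right order for general disjunctive graphs.

## References

[1] I. Abraham, Y. Bartal and O. Neiman, "Advances in Metric Embedding Theory." *Advances in Mathematics*, 228, 2011.

[2] E. Balas, "Machine Sequencing via Disjunctive Graphs: An Implicit Enumeration Algorithm." *Operations Research*, 17, 1969.

[3] E. Balas, "Disjunctive Programming and a Hierarchy of Relaxations for Discrete Optimization Problems." Carnegie-Mellon University, 1983; *SIAM Journal on Algebraic and Discrete Methods*, 6, 1985.

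[4] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski and Y. Zhang, "On the Hardness of Scheduling with Non-Uniform Communication Delays." arXiv:2105.00111.

[5] G. Even, J. Naor, S. Rao and B. Schieber, "Divide-and-Conquer Approximation Algorithms via Spreading Metrics." *Journal of the ACM*, 47, 2000.

[6] U. Feige, "Approximating the Bandwidth via Volume Respecting Embeddings." *Journal of Computer and System Sciences*, 60, 2000.

[7] U. Feige and C. Scheideler, "Improved Bounds for Acyclic Job Shop Scheduling." *Combinatorica*, 22, 2002.

[8] L. A. Goldberg, M. Paterson, A. Srinivasan and E. Sweedyk, "Better Approximation Guarantees for Job-Shop Scheduling." *SIAM Journal on Discrete Mathematics*, 14, 2001.

[9] A. Gupta, "Improved Bandwidth Approximation for Trees and Chordal Graphs." *Journal of Algorithms*, 40, 2001.

[10] V. Guruswami, X. Ren and S. Tang, "Inapproximability of Unique-Machine Precedence Scheduling for Unit-Length Jobs." arXiv:2607.26590.

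[11] R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor, "Measured Descent: A New Embedding Method for Finite Metrics." *Geometric and Functional Analysis*, 15, 2005.

[12] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation Algorithms for Scheduling Unrelated Parallel Machines." *Mathematical Programming*, 46, 1990.

[13] M. Mastrolilli and O. Svensson, "Hardness of Approximating Flow and Job Shop Scheduling Problems." *Journal of the ACM*, 58, 2011.

[14] I. Newman and Y. Rabinovich, "A Lower Bound on the Distortion of Embedding Planar Metrics into Euclidean Space." *Discrete and Computational Geometry*, 29, 2003.

[15] D. J. Papageorgiou and F. Trespalacios, "Pseudo Basic Steps: Bound Improvement Guarantees from Lagrangian Decomposition in Convex Disjunctive Programming." arXiv:2501.15345.

[16] M. Queyranne, "Structure of a Simple Scheduling Polyhedron." *Mathematical Programming*, 58, 1993.

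[17] D. B. Shmoys, C. Stein and J. Wein, "Improved Approximation Algorithms for Shop Scheduling Problems." *SIAM Journal on Computing*, 23, 1994.
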